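# An Elementary Proof of the Sharp Rate for Deep Neural Network Classifiers under the Teacher-Student Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Shang and Cheng showed that empirical 0-1 loss minimization over ReLU networks has excess risk $\tilde O_d(n^{-2/3})$ when the difference of the class densities is a teacher network. We prove this theorem from first principles in about a page, under the same assumptions and with a smaller logarithmic factor. The proof uses a recursion that removes the first layer of the network, and a product whose average over swaps with a ghost sample is exactly one. It needs no bracketing, chaining, peeling, concentration theorem or real algebraic geometry. We also give short proofs of the matching lower bound, of the rate $\tilde O_d(n^{-1})$ for separable data, and of a corrected version of the hinge loss result.

## 1 Introduction

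Neural network classifiers work well on inputs whose dimension is far too large for classical nonparametric guarantees to be informative. Hu, Shang and Cheng (2020), henceforth HSC, studied this phenomenon in a teacher-student model. The difference of the two class densities is a ReLU network of bounded depth and polylogarithmic width, and a larger network is fitted to the data. Their main theorem gives the excess risk $n^{-2/3}$, with the dimension $d$ affecting only a logarithmic factor.

Their proof counts linear pieces, cuts decision regions into simplices and brackets these on a grid. It then applies a chaining inequality, a peeling argument and a comparison of two distances between sets. We replace all of this with two observations.

1. On points that activate the same first-layer units, a network agrees with a network having one layer fewer. This bounds the number of labelings of a finite set by a one-line recursion.
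2. For any function $w$, the product $\prod_i\{1+w(z_i)-w(z_i')\}$ averages to one over the swaps $z_i\leftrightarrow z_i'$. With the arithmetic-geometric mean inequality, this turns the count directly into a fast rate.

Section 3.2 contains the whole proof. Sections 3.3 and 4 treat the companion results and are not needed for it.

**Existing Works.** The shortest earlier route that we know combines two general results. The first is the growth function bound of Bartlett, Harvey, Liaw and Mehrabian (2019). It partitions the parameter space layer by layer and rests on Warren's (1968) theorem on sign patterns of polynomials. The second is a fast-rate theorem for VC classes, of which there are several proofs:

- Massart and Nédélec (2006) use Talagrand's inequality and localization.
- Bousquet and Zhivotovskiy (2021) use the ratio-type inequalities of Vapnik and Chervonenkis.
- Zhivotovskiy and Hanneke (2018), for bounded noise, combine shifted symmetrization with the offset processes of Liang, Rakhlin and Sridharan (2015).
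- Grünwald, Steinke and Zakynthinou (2021) use an exponential inequality for a swapped pair, building on Audibert (2004), Catoni (2007) and Steinke and Zakynthinou (2020).

The last paper is the closest to our probabilistic step. Averaging our inequality (3) over a swap gives its main technical lemma up to constants, so we do not claim the statement of Lemma 3.6 as new. Our contribution there is the two-line pointwise bound (2)–(3), which takes the place of that lemma's proof. On the combinatorial side, our recursion removes both Warren's theorem and the partition of parameter space.

The other ingredients are classical. The ghost sample is due to Vapnik and Chervonenkis (1971), and the hyperplane count goes back to Schläfli (see Cover, 1965). Baum and Haussler (1989) multiply such counts over units, and Raghu et al. (2017) use them to count linear regions. Using the noise condition in a linearized form is also known; see Koolen, Grünwald and van Erven (2016). None of these results is assumed below.

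**Notations.** We write $\sigma(a)=a_+=\max\{a,0\}$, $\mathbb I$ for an indicator, and $\mathbb Q$ for Lebesgue measure. The dimension $d$ is fixed, and $\tilde O_d$ hides a power of $\log n$ that may depend on it.

## 2 Preliminary

### 2.1 Neural Network Setup

A ReLU network with $l\ge0$ hidden layers is a function
$$f=W_{l+1}\circ\sigma\circ W_l\circ\cdots\circ\sigma\circ W_1:\mathbb R^d\to\mathbb R,$$
where the $W_j$ are affine and $\sigma$ acts on each coordinate. Let $\mathcal N(L,N)$ consist of all networks with at most $L$ hidden layers of at most $N$ units each. For $B,F>0$, the subclass $\mathcal F^{\rm DNN}(L,N,S,B,F)$ requires at most $S$ nonzero parameters, all of absolute value at most $B$, and $|f|\le F$ on the feature space $\mathcal X\subset\mathbb R^d$.

### 2.2 Binary Classification

The observations $z_i=(x_i,y_i)$, $i\le n$, are independent with law $P$. The label is uniform on $\{1,-1\}$. Given $y=1$ or $y=-1$, the feature has density $p$ or $q$ on $\mathcal X$, respectively. As in the proof in HSC, $p,q\le b$ for a constant $b\ge1$. Remark 3.7 shows that such a bound is necessary. We write $Pg=\int g\,dP$ and $P_ng=n^{-1}\sum_ig(z_i)$.

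A function $f$ defines the classifier $C_f$, equal to $1$ on $\{f\ge0\}$ and to $-1$ elsewhere. The Bayes classifier is $C^*=C_{p-q}$, and the excess loss is
$$g_f(x,y)=\mathbb I\{C_f(x)\ne y\}-\mathbb I\{C^*(x)\ne y\}.$$
Summing over the two labels gives the excess risk and the second moment:
$$\mathcal E(f):=Pg_f=\frac12\int_{\{C_f\ne C^*\}}|p-q|,\qquad Pg_f^2=\frac12\int_{\{C_f\ne C^*\}}(p+q).\tag{1}$$

## 3 Teacher-Student Framework for Classification

### 3.1 Training with 0-1 Loss

The student class is $\mathcal F_n=\mathcal F^{\rm DNN}(L_n,N_n,S_n,B_n,F_n)$, and the teacher class $\mathcal F_n^*$ is defined by starred parameters. Let $\hat f_n$ be any measurably chosen minimizer of $\sum_i\mathbb I\{C_f(x_i)\ne y_i\}$ over $\mathcal F_n$. Thus the value $f=0$ predicts the label $1$, in agreement with the decision sets analyzed in HSC.

Let $\mathcal P_n^*$ be the set of pairs $(p,q)$ satisfying their assumptions:

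- **(A1)** The supports of $p$ and $q$ are compact.
- **(A2)** On $\mathcal X$, $p-q=f_n^*$ for some $f_n^*\in\mathcal F_n^*$, where $N_n^*=O(\log n)^{m_*}$, $m_*\ge1$ and $L_n^*=O(1)$.
- **(A3)** $\mathbb Q\{x\in\mathcal X:|f_n^*(x)|\le t\}\le c_nt$ for $0\le t\le T_n$, where $c_n$ and $1/T_n$ are $O(\log n)^{m_*d^2L_n^*}$.

Without loss of generality, $c_n\ge1\ge T_n$. The main theorem of HSC is the following, here with explicit constants.

**Theorem 3.1.** *Suppose that $N_n=O(\log n)^m$ with $m\ge m_*$, that $L_n=O(1)$, and that $L_n\ge L_n^*$, $N_n\ge N_n^*$, $S_n\ge S_n^*$, $B_n\ge B_n^*$. Put*
$$H_n=2(d+1)(N_n+1)^{dL_n}\log(2n+1).$$
*Whenever $n\ge8bH_n/T_n^3$, and hence for all large $n$,*
$$\sup_{(p,q)\in\mathcal P_n^*}\mathbb E\,\mathcal E(\hat f_n)\le34\,(b^2c_n)^{1/3}\Big(\frac{H_n}{n}\Big)^{2/3}=\tilde O_d(n^{-2/3}).$$

The power of $\log n$ is $\frac23(mdL_n+1)+\frac13m_*d^2L_n^*$. The proof in HSC gives $\frac23(md^2L_n+2)+\frac13m_*d^2L_n^*$.

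The power of $n$ is optimal already for teachers with five units.

**Theorem 3.2.** *Let $\mathcal X=[0,1]^d$, $b\ge2$, $c_n\ge24$ and $\mathcal F_n^*\supset\mathcal F^{\rm DNN}(1,5,15,1,1)$. Every estimator $\tilde f_n$ satisfies*
$$\sup_{(p,q)\in\mathcal P_n^*}\mathbb E\,\mathcal E(\tilde f_n)\ge2^{-10}n^{-2/3}.$$

For separable data, the proof of Theorem 3.1 gives a faster rate.

**Corollary 3.3.** *In the setting of Theorem 3.1, if $p$ and $q$ have disjoint supports, then $\mathbb E\,\mathcal E(\hat f_n)\le32H_n/n=\tilde O_d(n^{-1})$.*

### 3.2 Proof of Theorem 3.1

We begin with the classical hyperplane count.

**Lemma 3.4.** *For affine functions $a_1,\dots,a_k$ on $\mathbb R^s$, the vector $(\mathbb I\{a_j(x)\ge0\})_{j\le k}$ takes at most $(k+1)^s$ values.*

*Proof.* This is trivial if $k=0$ or $s=0$. By induction, the first $k-1$ indicators divide $\mathbb R^s$ into at most $k^s$ convex cells. A constant $a_k$ splits none of them. Otherwise, every cell that $a_k$ splits meets the hyperplane $\{a_k=0\}$, and by induction at most $k^{s-1}$ cells do so. Finally, $k^s+k^{s-1}\le(k+1)^s$. ∎

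**Lemma 3.5.** *Let $\Pi_L$ be the largest number of labelings that $\{C_f:f\in\mathcal N(L,N)\}$ induces on a set of at most $k$ points. Then*
$$\log\Pi_L\le2(d+1)(N+1)^{dL}\log(k+1).$$

*Proof.* Put $A=(k+1)^{d+1}$ and $r=(N+1)^d$. The value of an affine function at a fixed point is linear in its $d+1$ coefficients, so Lemma 3.4 gives $\Pi_0\le A$.

Let $L\ge1$ and fix the points. For each network, form a table with one row per point and $N$ columns, recording which first-layer units have nonnegative input. Absent units are given input zero. Each column has at most $A$ possibilities, so at most $A^N$ tables occur. Each of these has at most $r$ distinct rows, again by Lemma 3.4.

On points with a common row, the first layer acts as one affine map, which can be absorbed into the next layer. The network therefore agrees on these points with a member of $\mathcal N(L-1,N)$. Hence
$$\Pi_L\le A^N\,\Pi_{L-1}^{\,r}.$$
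Since $N+1\le r$, we get $A\Pi_L\le(A\Pi_{L-1})^r$, and so $\Pi_L\le A^{2r^L}$. ∎

The next lemma is the only probabilistic step.

**Lemma 3.6.** *Let $\mathcal G$ be a class of $[-1,1]$-valued functions having at most $e^H$ distinct restrictions to any $2n$ points. For every $\hat g\in\mathcal G$ chosen from the sample and every $0<t\le1$,*
$$\mathbb E\big[2(P-P_n)\hat g-tP\hat g^2\big]\le\frac{32H}{nt}.$$

*Proof.* Let $|u|,|v|\le1/8$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$e^{v-4v^2}+e^{-v}\le2-3v^2+v^2(1-4v)^2\le2.\tag{2}$$
The arithmetic-geometric mean inequality then gives
$$e^{(v-4v^2-u)/2}\le\frac{e^{v-4v^2}+e^{-u}}2\le1+\frac{e^{-u}-e^{-v}}2.\tag{3}$$

Take an independent copy $z_1',\dots,z_n'$ of the sample, and set
$$M=\sum_g\prod_{i=1}^n\Big(1+\frac{e^{-tg(z_i)/8}-e^{-tg(z_i')/8}}2\Big),$$
where $g$ runs over the distinct restrictions of $\mathcal G$ to the $2n$ points. Swapping $z_i$ and $z_i'$ leaves these restrictions unchanged and reverses the sign of the $i$th fraction. Thus each product averages to one over the $2^n$ choices of swaps. Swaps preserve the joint law, so $\mathbb EM\le e^H$.

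All the products are positive. Keep only the one belonging to $\hat g$, and apply (3) with $u=t\hat g(z_i)/8$ and $v=t\hat g(z_i')/8$. This yields
$$\frac t{32}\sum_{i=1}^n\big[2\hat g(z_i')-2\hat g(z_i)-t\hat g(z_i')^2\big]\le\log M.$$
Now take expectations. The copy is independent of $\hat g$, and $\mathbb E\log M\le\log\mathbb EM\le H$. ∎

In our applications $M$ is measurable for the completed law. Either $\mathcal G$ is finite, or the event that a given labeling occurs is the projection of a Borel set along the network parameters.

*Proof of Theorem 3.1.* Multiplying the teacher's output layer by $\min\{1,F_n/b\}$ gives a member of $\mathcal F_n$ whose classifier is $C^*$. Hence $\hat g=g_{\hat f_n}$ satisfies $P_n\hat g\le0$, and
$$\mathcal E(\hat f_n)\le\big[2(P-P_n)\hat g-tP\hat g^2\big]+\big[tP\hat g^2-P\hat g\big].$$
By Lemma 3.5, Lemma 3.6 applies to $\{g_f:f\in\mathcal N(L_n,N_n)\}$ with $H=H_n$. Bounding the second bracket by (1), we obtain for $0<t\le1$
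$$\mathbb E\,\mathcal E(\hat f_n)\le\frac{32H_n}{nt}+\Delta(t),\qquad\Delta(t):=\frac12\int_{\mathcal X}\big(t(p+q)-|p-q|\big)_+.\tag{4}$$
The integrand is at most $2bt$ and vanishes unless $|f_n^*|\le2bt$. So (A3) gives
$$\Delta(t)\le2b^2c_nt^2\qquad\text{if }2bt\le T_n.\tag{5}$$
Take $t=\{H_n/(b^2c_nn)\}^{1/3}$. The condition on $n$ ensures $t\le T_n/(2b)\le1$, and (4) and (5) give the stated bound. ∎

*Proof of Corollary 3.3.* Here $p+q=|p-q|$, so $\Delta(1)=0$. Take $t=1$ in (4). ∎

### 3.3 Proof of Theorem 3.2

HSC apply Assouad's lemma to a family in which $p-q$ is discontinuous. Two distributions suffice, and both can be chosen to satisfy (A2). We use Le Cam's two-point method (see Tsybakov, 2009, Chapter 2) and include the details.

*Proof.* Put $h=n^{-1/3}/4$ and
$$\psi(u)=u+2\sigma(u+2h)-4\sigma(u+h)+4\sigma(u-h)-2\sigma(u-2h).$$
This odd function equals $-u$ for $|u|\le h$, equals $u$ for $|u|\ge2h$, and has slope $3$ in between. Let $u=x^{(1)}-1/2$, where $x^{(1)}$ is the first coordinate of $x$, and define
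$$f_0=u/4,\qquad f_1=\psi(u)/4,\qquad p_j=1+f_j/2,\qquad q_j=1-f_j/2.$$
Since $\int f_j=0$ and $|f_j|\le1/8$, the functions $p_j,q_j$ are densities bounded by $2$. Writing $u=\sigma(x^{(1)})-1/2$ shows that $f_j\in\mathcal F^{\rm DNN}(1,5,15,1,1)$. Each $f_j$ has at most three monotone pieces, with slopes of absolute value at least $1/4$. Hence $\mathbb Q\{|f_j|\le t\}\le24t$, and both pairs lie in $\mathcal P_n^*$.

Let $\mathcal E_j$ be the excess risk under the $j$th pair. The two Bayes classifiers are opposite on $0<|u|<h$, where $|f_0|=|f_1|=|u|/4$. By (1), every $f$ satisfies
$$\mathcal E_0(f)+\mathcal E_1(f)\ge h^2/8.$$

The joint densities $\pi_j(x,y)=1/2+yf_j(x)/4$ are at least $1/4$. They differ only where $|u|\le2h$, and there by at most $h/8$. Integrating over $x$ and summing over $y$,
$$\int(\sqrt{\pi_0}-\sqrt{\pi_1})^2\le\int(\pi_0-\pi_1)^2\le h^3/8.\tag{6}$$
By Cauchy–Schwarz,
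$$\int\min\{\pi_0^{\otimes n},\pi_1^{\otimes n}\}\ge\frac12\Big(\int\sqrt{\pi_0\pi_1}\Big)^{2n}\ge\frac12\Big(1-\frac{h^3}{16}\Big)^{2n}\ge\frac14.$$
Therefore $\mathbb E_0\mathcal E_0(\tilde f_n)+\mathbb E_1\mathcal E_1(\tilde f_n)\ge h^2/32$. One of the two terms is at least $h^2/64=2^{-10}n^{-2/3}$. ∎

**Remark 3.7 (Bounded Densities).** Replace the constant $1$ in $p_j,q_j$ by $\frac12+\frac1{8h}\mathbb I\{|u|\le2h\}$. Then (A1)–(A3) still hold. Now $\pi_j\ge1/(16h)$ wherever $\pi_0\ne\pi_1$, so the left side of (6) is at most $h^4/2$. Taking $h=n^{-1/4}/4$ gives the lower bound $2^{-10}n^{-1/2}$. Thus the common bound $b$ cannot be dropped from Theorem 3.1.

## 4 Training with Surrogate Loss

Let $\phi(s)=(1-s)_+$ be the hinge loss, and let $\hat f_{\phi,n}$ minimize $\sum_i\phi(y_if(x_i))$ over $\mathcal F_n$. HSC also state the rate $\tilde O_d(n^{-2/3})$ for this estimator, for students at least as large as the teacher.

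That condition alone is insufficient, as the Appendix shows. The hinge risk is minimized by $C^*$, and a class containing $f_n^*$ need not approximate $C^*$. We therefore give the student room to rescale and clip the teacher.

**Theorem 4.1.** *Let $\mathcal X=[0,1]^d$ and $p-q=f_n^*\in\mathcal F_n^*$. Assume the inequality in (A3), with $c_n$ and $1/T_n$ bounded by a fixed power of $\log n$. Suppose that $L_n,B_n,F_n=O(\log n)$ and $N_n=O(\log n)^m$. With $k=\lceil\log_2n\rceil$, suppose also that*
$$L_n\ge L_n^*+k+1,\quad N_n\ge N_n^*\ge1,\quad S_n\ge S_n^*+k+3,\quad B_n\ge\max\{B_n^*,2\},\quad F_n\ge1.$$
*Then $\mathbb E\,\mathcal E(\hat f_{\phi,n})=\tilde O_d(n^{-2/3})$, uniformly over such $(p,q)$.*

### 4.1 Proof of Theorem 4.1

We combine Lemma 3.6 with three standard devices, each proved here: the comparison inequality of Zhang (2004), a ramp approximation as in Kim, Ohn and Kim (2021), and a parameter grid as in Schmidt-Hieber (2020). Put $K=F_n+1$ and
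$$\gamma_f(x,y)=\frac{\phi(yf(x))-\phi(yC^*(x))}K\in[-1,1].$$

*Comparison.* Fix $x$ with $p(x)+q(x)>0$, and let $\mu=|p-q|/(p+q)$ and $s=C^*(x)f(x)$. Given $x$, the variable $K\gamma_f$ equals $\alpha=\phi(s)\ge0$ with probability $(1+\mu)/2$. Otherwise it equals $\beta=\phi(-s)-2\ge-\alpha$. Since $a\mapsto a-\mu|a|$ is nondecreasing,
$$K\,\mathbb E\big[\gamma_f-\mu|\gamma_f|\,\big|\,x\big]\ge\tfrac{1+\mu}2(1-\mu)\alpha-\tfrac{1-\mu}2(1+\mu)\alpha=0.$$
If $C_f(x)\ne C^*(x)$, then $s\le0$, so $K|\gamma_f|\ge1$ for both labels. Also $\gamma_f^2\le|\gamma_f|\le1$ everywhere. It follows that
$$\mathcal E(f)\le KP\gamma_f,\qquad tP\gamma_f^2-P\gamma_f\le P(t-\mu)_+=\Delta(t).\tag{7}$$

*Approximation.* Let $f^\circ=1-2\sigma(1-2^k\sigma(f_n^*))$. It belongs to $\mathcal F_n$, because the factor $2^k$ can be produced by $k$ successive weights of absolute value $2$. It takes values in $[-1,1]$ and equals $C^*$ outside $\{0\le f_n^*<2^{-k}\}$. Hence
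$$KP\gamma_{f^\circ}=\frac12\int f_n^*\,(C^*-f^\circ)\le\frac1n.$$

*Discretization.* Let $D=\max\{N_n,d\}$ and $\Lambda=B_n(D+1)$, and pad all hidden layers to width $N_n$. By induction, the outputs of layer $l$ are bounded by $\Lambda^l$. If the parameters move by at most $\varepsilon$ within $[-B_n,B_n]$, the largest change $e_l$ in these outputs satisfies $e_l\le\Lambda e_{l-1}+\varepsilon\Lambda^l$. Thus $e_l\le l\varepsilon\Lambda^l$.

There are at most $(L_n+1)(D+1)^2$ parameters. For each depth, divide their range into cubes of side $\varepsilon=\{n(L_n+1)\Lambda^{L_n+1}\}^{-1}$. Choose a member of $\mathcal F_n$ from every cube that contains one. This gives a $1/n$-net of $\mathcal F_n$ in the supremum norm, of size at most $e^H$ with $H$ a constant multiple of $(\log n)^{2m+3}$.

*Conclusion.* Let $\bar f$ be a net point nearest to $\hat f_{\phi,n}$. Since $\phi$ is 1-Lipschitz, $KP_n\gamma_{\bar f}\le KP_n\gamma_{f^\circ}+1/n$, and the right side has expectation at most $2/n$. Lemma 3.6 for the net, together with (7), gives
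$$\mathbb E\,\mathcal E(\hat f_{\phi,n})\le K\,\mathbb EP\gamma_{\bar f}+\frac1n\le K\Big(\frac{32H}{nt}+\Delta(t)\Big)+\frac5n.$$
Take $t=n^{-1/3}$ and use (5), which applies for all large $n$. ∎

## 5 Discussion and Future Directions

Inequality (4) uses the teacher only to ensure that some student realizes the Bayes classifier. It requires neither compact supports nor bounds on the weights.

The count in Lemma 3.5 is exponential in $dL$. For bounded depth and polylogarithmic width, this costs only a power of $\log n$. The deeper bound of Bartlett et al. (2019) is quantitatively better: for $W$ parameters, it allows $H_n=O(L_nW\log(nL_n))$ in (4), with no other change to the proof. It would be interesting to obtain a bound polynomial in $d$ and $L$ from hyperplane counting alone.

## Appendix: Why the Hinge Loss Needs a Larger Student

Take $\mathcal X=[0,1]$ and $\mathcal F_n=\mathcal F_n^*=\mathcal F^{\rm DNN}(1,1,4,\frac12,1)$. This class contains the teacher $f_0(x)=\frac12\sigma(x/2)-\frac18$ of Section 3.3, and the pair $(p_0,q_0)$ satisfies (A1)–(A3) with $c_n=8$.

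Every student has the form $f=c+r(x)$, where $|r|<1/2$ on $[0,1)$ and the output bias $c$ ranges freely over $[-\frac12,\frac12]$. Since $|f|\le1$, the empirical hinge risk is $1-n^{-1}\sum_iy_if(x_i)$.

For odd $n$ we have $\sum_iy_i\ne0$, so every minimizer has $c=\pm\frac12$. Its classifier is then constant on $[0,1)$. By (1), its excess risk is $1/64$ for every odd $n$.
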